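# Learning the Whole Constraint from Demonstrations with a Smoothness Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demonstrations can certify only the outer shell of an unsafe set. Yet Chou, Berenson and Ozay recovered a non-convex obstacle with zero error by choosing the smoothest consistent occupancy grid. We ask when this choice is correct. For shortest-path demonstrations, we prove that the true obstacle is the unique explanation of least perimeter, in every dimension and with no convexity assumption. We then determine how much data the smoothness prior needs on a $d$-dimensional grid of mesh $h$. For fixed accuracy, it needs $\Theta(h^{-(d-2)})$ optimal demonstrations, and $\Theta(h^{-d(d-2)/(d-1)})$ in the worst case if they are slightly suboptimal. Finally, when travel has a state-dependent cost $w$, a weighted perimeter always favors the true obstacle exactly when its weight is proportional to $w^{d-1}$.

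## 1 Introduction

An optimal demonstration shows that its own states are safe and that every cheaper trajectory is unsafe somewhere. Chou, Berenson and Ozay [1] turn this into an integer program over grid occupancies. They also prove a limitation: only a shell of the unsafe set can be guaranteed unsafe, and in continuous time this shell shrinks to the boundary. A solid obstacle and a hollow one produce the same demonstrations.

To choose among the consistent sets, they minimize the number of disagreements between neighboring cells. They give no guarantee for this step, but on a U-shaped obstacle it returns the correct answer exactly. Was that luck? The optimizer may carve pockets into an obstacle, split it into thin walls, or enclose each demonstration in a tunnel. Any of these could conceivably be smoother than the truth.

We answer this question for the continuous-time counterpart of that experiment, in which optimal trajectories are shortest paths.

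- We prove that every other explanation of the demonstrations has more perimeter than the true obstacle. The excess is at least quadratic in the missed unsafe volume, and this exponent is optimal.
- We prove that the program recovers the obstacle from finitely many random demonstrations, even if all tasks start and end in a thin collar around it.
- We find the exact dependence on the mesh. There is none in the plane. In higher dimensions, optimal and slightly suboptimal demonstrations have different exponents.
- We characterize the weighted smoothness priors that are correct for a given state-dependent cost.

## 2 Related Work

**Constraint learning with guarantees** goes beyond the shell by assuming a parametric family of unsafe sets [2, 3]. Without such a family, the ambiguity is usually handled by **regularization** [4, 5, 6]. Dynamics can cause a further ambiguity between a failure set and its backward reachable tube [7]. We know of no earlier theorem showing that a smoothness prior selects the true obstacle, or giving its sample complexity.

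The closest mathematical work concerns **opaque sets**, which meet every line through a convex body. Jones [8] bounded their length by half the body's perimeter. Improvements in the plane appear in [9, 10], and Steinerberger [11] proved that near equality constrains the barrier's tangent directions. Our basic count of two crossings per chord is Jones's argument, applied to non-convex sets. Our remainder term controls the location of the barrier, using bent shortcuts that an opaque set need not block.

In **geometric inverse problems**, our first theorem resembles Gromov's minimal fillings [12], with perimeter in place of volume. Obstacles have also been recovered from billiard travel times [13], which are a different kind of data.

Our proofs borrow three **standard techniques**: chaining across scales at points where a maximal function is small [14], the Lipschitz estimate for directions of transport rays [15], and hierarchical spanners [16].

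## 3 Preliminaries and Problem Statement

### 3.1 Forward problem

Let $X=[0,1]^d$ with $d\ge2$. The unsafe set $A$ is nonempty and open, has Lipschitz boundary, and satisfies $\bar A\subset\operatorname{int}X$. We assume that $\operatorname{int}X\setminus\bar A$ is connected, and write $S=X\setminus A$. The set $A$ may have several components.

For $B\subseteq X$, let $L_B(p,q)$ be the infimum of the lengths of paths from $p$ to $q$ in $X\setminus B$. Our assumptions give a constant $\Lambda$ with $L_A(p,q)\le\Lambda|p-q|$ on $S\times S$.

**Problem 1 (Task).** Given $s,g\in S$, find a shortest path from $s$ to $g$ in $S$.

A *demonstration* is a path $\xi$ from $s$ to $g$ in $S$ with $\operatorname{len}(\xi)\le(1+\delta)L_A(s,g)$, where $\delta\ge0$ is known. It is *optimal* if its length is $L_A(s,g)$.

Fix any $\gamma>0$ for which $A(\gamma)=\{x:\operatorname{dist}(x,A)<\gamma\}$ lies in $X$. The *collar* is $T=A(\gamma)\setminus\bar A$. We write $|\cdot|$ for the volume of a set and $D(x,\rho)$ for a closed ball.

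### 3.2 Inverse problem

A *hypothesis* is a relatively open $B\subseteq X$ whose relative boundary is $(d-1)$-rectifiable, with finite perimeter $P(B)=\mathcal H^{d-1}(\partial B)$. It is *consistent* with a demonstration $\xi$ from $s$ to $g$ if
$$\xi\cap B=\emptyset\qquad\text{and}\qquad \operatorname{len}(\xi)\le(1+\delta)L_B(s,g).$$
These are the safe and unsafe trajectory constraints of [1], with all sufficiently cheap trajectories imposed rather than a sample of them.

For $1/h\in\mathbb N$, divide $X$ into closed cells of side $h$. A *grid set* is the complement in $X$ of a union of cells, which are its free cells. If $\mathcal O$ is its occupancy function, the energy used in [1] is
$$\sum_z\ \sum_{z'\text{ sharing a facet with }z}\big(\mathcal O(z)-\mathcal O(z')\big)^2=2h^{1-d}P(B).$$
The binary program of [1, Problem 3] therefore becomes the following.

**Problem 2 (Smoothest explanation).** Given demonstrations $\xi_1,\dots,\xi_n$, minimize $P(B)$ over the grid sets consistent with all of them.

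Our upper bounds use only one property of the grid. Fix $0<c_0\le d^{-(d-1)/2}$.

**Definition 1 (Resolution).** A hypothesis has *resolution $h$* if $\mathcal H^{d-1}(\partial B\cap D(y,\rho))\ge c_0\rho^{d-1}$ for all $y\in\partial B$ and $\rho\le h$.

Grid sets have resolution $h$, because each boundary point lies in a boundary facet.

## 4 Method

Perimeter is proportional to the average number of boundary crossings of a line. Every chord of $A$ is a shortcut, so a consistent set must block it, at the price of two crossings. The true obstacle pays exactly two.

Now suppose a hypothesis leaves a point $x\in A$ free. This point cannot see the safe set in two nearly opposite directions, since that would also give a shortcut. Hence it sees out in strictly less than half of all directions. A positive fraction of the lines through $x$ are then blocked on both sides, and each pays four crossings.

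With finite data, a hypothesis can escape this argument by sealing the demonstrations in tunnels. We show that this is the only obstruction at the level of exponents. Once tunnels cost too much perimeter, most collar points have short free paths to the demonstrations, and the argument applies again.

## 5 Analysis

All proofs are in the appendix.

### 5.1 Identifiability

**Theorem 1 (The true obstacle is the smoothest).** *Let $\delta=0$, and let $B$ be consistent with every demonstration whose endpoints lie in $T$. Then*
$$P(B)\ \ge\ P(A)+\frac1{8\sqrt d}\int_{A\setminus B}\operatorname{dist}(x,S)\,dx\ \ge\ P(A)+c\,|A\setminus B|^2,$$
*where $c>0$ depends only on $A$. Moreover, $P(B)=P(A)$ only if $|A\triangle B|=0$.*

Thus the prior correctly labels both the interior of the obstacle and the safe regions that no demonstration visits.

### 5.2 Number of demonstrations

**Assumption 1.** The tasks $(s_i,g_i)$ are independent with a common law, which is at least $\beta>0$ times Lebesgue measure on $T\times T$.

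The learner need not know $T$, $\beta$ or the law.

**Theorem 2 (Recovery).** *Under Assumption 1, for every $\varepsilon>0$ there are $K,\delta_0>0$, depending only on $\varepsilon,A,\gamma,\beta,c_0$, with the following property. Let $0<h\le1$ and $\delta\le\delta_0$, and suppose that either*

*(i) the demonstrations are optimal and $n\ge Kh^{-(d-2)}$, or*

*(ii) $n\ge Kh^{-d(d-2)/(d-1)}$.*

*With probability at least $1-\varepsilon$ over the tasks, however the demonstrations are chosen, every consistent hypothesis $B$ of resolution $h$ with $P(B)\le P(A)$ satisfies $|A\triangle B|\le\varepsilon$.*

When $A$ is a grid set, as in the alignment assumption of [1], the conclusion applies to every solution of Problem 2.

**Corollary 1 (Exact recovery).** *Fix $h$ and let $A$ be a grid set. Under Assumption 1, if $\delta$ is small enough, then almost surely $A$ is the unique solution of Problem 2 for all large $n$.*

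Both exponents in Theorem 2 are exact.

**Theorem 3 (Failure below the thresholds).** *Let $A$ be a grid set, and take any $n$ tasks. There are $c,c_\delta>0$, independent of $h$ and of the tasks, such that every solution $\hat A$ of Problem 2 has*
$$|A\triangle\hat A|\ge\tfrac12\min(|A|,|S|)$$
*in each of the following cases:*

*(i) $n\le c\,h^{-(d-2)}$, for any optimal demonstrations;*

*(ii) $\delta>0$ and $n\le c_\delta\,h^{-d(d-2)/(d-1)}$, for suitably chosen demonstrations.*

In particular, when $d\ge3$, refining the grid with a fixed set of optimal demonstrations eventually destroys the estimate.

### 5.3 Matching the prior to the cost

Let $w,\psi$ be smooth positive functions on $X$. Replace length by the cost $\int_\xi w\,ds$, and perimeter by $P_\psi(B)=\int_{\partial B}\psi\,d\mathcal H^{d-1}$. Take $\delta=0$. Assume that each geodesic segment of the metric $w^2|dx|^2$ is the unique cheapest path in $X$ between its endpoints.

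**Theorem 4 (Correct weights).** *The following are equivalent.*

*(a) For every smooth unsafe set $A$, every piecewise smooth hypothesis $B$ consistent with all demonstrations satisfies $P_\psi(B)\ge P_\psi(A)$.*

*(b) The ratio $\psi/w^{d-1}$ is constant.*

So if $w$ is not constant, the unweighted prior prefers a wrong answer for some obstacle, even with unlimited data.

## 6 Examples

**Competing explanations.** Let $A$ be a square of side $a$, with perimeter $4a$. A thin frame just inside its boundary is consistent with all demonstrations and has perimeter close to $8a$.

A thin neighborhood in $A$ of the two diagonals is also consistent, because projecting each freed triangle onto its side of the square lengthens no path. Its perimeter is close to $4\sqrt2\,a$. A prior that minimizes unsafe volume prefers both wrong answers to the square.

**Sharpness of Theorem 1.** Cut a dent of depth $s\chi$ into a flat face of $A$, where $\chi\ge0$ is a smooth bump. The same projection shows that the dented set is consistent. It loses volume of order $s$ and gains perimeter $\int(\sqrt{1+s^2|\nabla\chi|^2}-1)=O(s^2)$.

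**Thresholds.** For fixed small $\varepsilon$ and sufficiently small fixed $\delta>0$, Theorems 2 and 3 give these orders.

| Dimension | Cells | Optimal demonstrations | Suboptimal demonstrations |
|---|---|---|---|
| 2 | $h^{-2}$ | $1$ | $1$ |
| 3 | $h^{-3}$ | $h^{-1}$ | $h^{-3/2}$ |
| 4 | $h^{-4}$ | $h^{-2}$ | $h^{-8/3}$ |

## 7 Conclusion

For shortest-path demonstrations, the smoothness prior of [1] selects the whole unsafe set. The data it needs is governed by the perimeter of tunnels around the demonstrations.

Our thresholds concern this program, not all possible estimators. The constant $K$ comes from a compactness argument and is not explicit in $\varepsilon$. We have not treated finite samples of lower-cost trajectories or underactuated dynamics.

## Appendix A: Analysis

- Lemma A.1 is a limiting form of Theorem 1.
- Lemmas A.2 and A.3 show that random demonstrations supply its hypothesis, which gives Theorem 2.
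- Theorems 3 and 4 are proved separately.

Constants $C,c$ may depend on $d,A,\gamma,c_0$, but never on $h$, $n$, $B$ or the scale $r$ below.

Let $\sigma$ be the uniform probability measure on directions. Measure lines $\ell=y+\mathbb Ru$, with $y\in u^\perp$, by $d\ell=dy\,d\sigma(u)$. Crofton's formula [17, 3.2.26] states that for rectifiable $\Sigma$,
$$\int\#(\ell\cap\Sigma)\,d\ell=\alpha\,\mathcal H^{d-1}(\Sigma),\qquad\alpha=\int|u_1|\,d\sigma\le d^{-1/2}.\tag{1}$$
Polar coordinates give, for $F\ge0$,
$$\iint F(p,q)\,dp\,dq=c_d\int\!\!\iint_{\ell\times\ell}F(p,q)\,|p-q|^{d-1}\,dp\,dq\,d\ell.\tag{2}$$
The relative isoperimetric inequality [18, §5.6] gives, for an open cube $Q\subset X$,
$$\min(|Q\cap B|,|Q\setminus B|)\le C\,\mathcal H^{d-1}(\partial B\cap Q).\tag{3}$$
Also, the $t$-neighborhood of the Lipschitz boundary $\partial A$ in $X$ has volume at most $Ct$.

### A.1 Identifiability

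Write $t(x)=\operatorname{dist}(x,S)$. Given hypotheses $B_k$, call $(p,q)\in T\times T$ *regular* if $p,q\notin B_k$ for all large $k$ and $\liminf_kL_{B_k}(p,q)\ge L_A(p,q)$.

**Lemma A.1 (Crossing count).** *Suppose almost every pair is regular. Then for every $0<\gamma'\le\gamma$,*
$$\mathcal H^{d-1}\big(\partial B_k\cap A(\gamma')\big)\ge P(A)+\frac1{8\sqrt d}\int_{A\setminus B_k}t(x)\,dx-o(1).\tag{4}$$
*If also $P(B_k)\le P(A)$ for all $k$, then $|A\triangle B_k|\to0$.*

*Proof.* The assumption passes to thinner collars, so it suffices to prove (4) for $\gamma'=\gamma$.

**Step 1: chords are blocked.** Almost every line $\ell$ meets $\partial A$ finitely often, and passes between $A$ and $T$ at each meeting. Call the components of $\ell\cap A$ *chords*. By (1), twice their number integrates to $\alpha P(A)$.

Each end of a chord abuts a component of $\ell\cap T$. Counting from the chord, call the first open quarter of this interval the *inner flank* and the second the *outer flank*. Distinct chords, extended through their flanks, are disjoint.

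Say that a chord is *blocked* at stage $k$ if there are $p,q\notin B_k$ in its two outer flanks such that $[p,q]$ meets $B_k$. By (2), on almost every line, the outer flanks of each chord contain a regular pair. For this pair $L_A(p,q)>|p-q|$, because a shortest safe path exists and is not the segment. Hence the chord is blocked for all large $k$. By dominated convergence, the integral of the number of unblocked chords tends to zero.

**Step 2: extra crossings.** For $x\in A\setminus\bar B_k$, let $V_k(x)$ be the set of directions in which the ray from $x$ avoids $B_k$ up to the far end of the inner flank. Let $Z_k(x)$ be the complement of $V_k(x)\cup(-V_k(x))$.

For a blocked chord, $[p,q]$ contains at least two points of $\partial B_k$. Suppose the chord contains a point $x\notin\bar B_k$ such that its direction lies in $Z_k(x)$. Then $B_k$ meets both $[p,x]$ and $[x,q]$, so there are at least four boundary points.

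Chords have length at most $\sqrt d$, and $\partial B_k$ has zero volume. Thus (1) and Fubini give
$$\alpha\,\mathcal H^{d-1}\big(\partial B_k\cap A(\gamma)\big)\ge\alpha P(A)+\frac2{\sqrt d}\int_{A\setminus B_k}\sigma(Z_k(x))\,dx-o(1).\tag{5}$$

**Step 3: nearly straight paths are shortcuts.** Fix $x\in A$ as the origin and put $t=t(x)$. Let unit vectors $u,v$ make an angle $\theta<t/\sqrt d$. Suppose $p=au$ and $q=-bv$ lie in $S$, with $a,b>0$.

Every safe path from $p$ to $q$ crosses the hyperplane $(u+v)^\perp$ at some $z$ with $|z|\ge t$. Since $|u\cdot z|\le|z|\theta/2$ and $a\le\sqrt d$,
$$|p-z|^2\ge a^2-a\theta|z|+|z|^2\ge a^2+t(t-\theta\sqrt d)>a^2.$$
The same estimate holds for $q$. Therefore $L_A(p,q)>a+b$.

If $u$ and $-v$ both lie in $V_k(x)$, and $p,q$ lie in the corresponding inner flanks, then $L_{B_k}(p,q)\le a+b$. For a regular pair this can happen for only finitely many $k$. By polar coordinates about $x$, the two inner flanks contain a regular pair for almost every $(x,u,v)$. So for almost every triple with $\theta<t/\sqrt d$, the event $\{u,-v\}\subset V_k(x)$ occurs only finitely often.

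**Step 4: many directions lie in $Z_k(x)$.** Let $m=\lfloor\pi\sqrt d/t\rfloor+1$. Since $t\le1/2$, we have $m\le4\sqrt d/t$.

Choose independent uniform directions $u_0,u_m$, and divide the shorter arc between them equally by $u_1,\dots,u_{m-1}$. Each $u_j$ is uniform by symmetry. Each consecutive pair has an $O(d)$-invariant law, and its angle has a density and is at most $\pi/m<t/\sqrt d$. In particular, its law is absolutely continuous with respect to $\sigma\otimes\sigma$.

Let $e_k(x)$ be the probability that $\{u_{j-1},-u_j\}\subset V_k(x)$ for some $j$, with $e_k=0$ on $\bar B_k$. Step 3 and dominated convergence give $\int_Ae_k\to0$.

Abbreviate $V=V_k(x)$ and $Z=Z_k(x)$. Suppose that $u_0\in V$, $u_m\in-V$, and no intermediate direction lies in $Z$. Then the first $j\ge1$ with $u_j\in-V$ has $u_{j-1}\in V$. Hence
$$\sigma(V)^2\le(m-1)\sigma(Z)+e_k(x).$$
Also $\sigma(V)\ge(1-\sigma(Z))/2$, so $\sigma(V)^2\ge\frac14-\frac12\sigma(Z)$. It follows that
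$$\sigma(Z)\ge\frac1{4m}-e_k(x)\ge\frac{t(x)}{16\sqrt d}-e_k(x).$$
Substituting in (5) and using $\alpha\le d^{-1/2}$ proves (4).

**Step 5: convergence.** Suppose $P(B_k)\le P(A)$. Since $t>0$ on $A$, (4) gives $|A\setminus B_k|\to0$. It also gives $\mathcal H^{d-1}(\partial B_k\setminus A(\gamma'))\to0$ for every $\gamma'$.

Consider open cubes $Q$ compactly contained in $\operatorname{int}X\setminus\bar A$. By (3), $\min(|Q\cap B_k|,|Q\setminus B_k|)\to0$ for each of them. So the property $|Q\cap B_k|\to0$ passes from a cube to any overlapping cube. It holds for cubes in $T$ by regularity, and hence for all these cubes by connectedness. Thus $|S\cap B_k|\to0$. ∎

*Proof of Theorem 1.* Apply Lemma A.1 to the constant sequence $B_k=B$. This gives the first inequality and the equality case. Points of $A$ of depth at most $\tau$ have volume at most $C\tau$. Hence at least half of $A\setminus B$ has depth at least $|A\setminus B|/(2C)$, which gives the second inequality. ∎

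### A.2 Recovery from finitely many demonstrations

Fix a small $r>0$, and put $R=4\sqrt d\,r$ and $h'=\min(h,r)\ge hr$. Let $B$ have resolution $h$, and let $\mu$ be $\mathcal H^{d-1}$ restricted to $\partial B$. Call $x\in X$ *clear* if
$$\mu(D(x,\rho))\le\eta\rho^{d-1}\quad\text{for all }0<\rho\le R.$$
Here $\eta<c_0$ is a small constant, chosen in the next proof. Clear points do not lie on $\partial B$.

**Lemma A.2 (Clear points).**

*(a) Two clear points at distance at most $3\sqrt d\,r$ are joined in $X\setminus\partial B$ by a path of length at most $Cr$.*

*(b) Suppose a measure $\nu$ satisfies $\nu(D(y,\rho))\le\kappa\rho^{d-1}$ for all $y\in X$ and $h'\le\rho\le5R$. Then the points that are not clear have $\nu$-measure at most $C\kappa P(B)$.*

*Proof.* (a) Let the points be $x,y$. The cubes $Q_j(x)=x+2^{-j}r(X-x)$, $j\ge0$, lie in $X$ and shrink to $x$. Consider any of the pairs
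$$(Q_0(x),Q_0(y)),\qquad(Q_j(x),Q_{j+1}(x)),\qquad(Q_j(y),Q_{j+1}(y)).$$
If the larger side is $\rho$, both cubes lie in a ball $D$ of radius $4\sqrt d\,\rho\le R$ about $x$ or $y$.

Say that two points *see* each other if their segment misses $\partial B$. By (2) and (1), independent uniform points of the two cubes fail to see each other with probability at most
$$C\rho^{-2d}\rho^{d+1}\mu(D)\le C\eta.$$
Choose $\eta$ so that this is at most $1/10$.

Call a point of $Q_j$ *good* if it sees at least half of $Q_{j+1}$. By Markov's inequality, at most a fifth of each cube is not good. So every good point sees a good point of the next cube. Since $\frac15+\frac15+\frac1{10}<1$, some good point of $Q_0(x)$ sees a good point of $Q_0(y)$.

Extend their segment through successive good points towards $x$ and $y$. The lengths form geometric series with sum at most $Cr$.

(b) If $x$ is not clear, then $\mu(D(x,\rho))>\eta\rho^{d-1}$ for some $\rho\le R$. If $\rho<h'$, then $D(x,2h')$ contains a ball of radius $h'$ centered on $\partial B$, and so has measure at least $c_0h'^{d-1}$. In either case, some $\rho_x\in[h',R]$ satisfies $\mu(D(x,\rho_x))\ge c\rho_x^{d-1}$.

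By Vitali's covering lemma, a disjoint subfamily of these balls covers all such $x$ after enlargement by a factor of five. Its radii satisfy $\sum\rho_x^{d-1}\le CP(B)$. Summing the bound on $\nu$ finishes the proof. ∎

The next lemma is the source of the two exponents.

**Lemma A.3 (Spreading).** *Let the tasks be independent and uniform on $T\times T$. For every sufficiently small $r$ there is $K$ such that, in either case of Theorem 2, the following holds with probability at least $1-Cr^{1/4}$.*

*For every choice of demonstrations, there are a set $I$ of at least $(1-r^{1/4})n$ indices and probability measures $\nu_i$ on $\xi_i\cap D(s_i,2r)$ such that $\nu=\frac1n\sum_{i\in I}\nu_i$ satisfies the condition of Lemma A.2(b) with $\kappa=C\sqrt r$.*

*Proof.* **Case (i).** Call a start *admissible* if it is at distance at least $5r$ from $A$ and from its goal. Let $I$ index the admissible starts. The expected fraction excluded is at most $Cr$, so Markov's inequality gives the required size of $I$.

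A shortest path from an admissible start is straight for its first $3r$ of length. Call the part at arclength in $[r,2r]$ its *middle piece*, and let $\nu_i$ be uniform on the middle piece of $\xi_i$.

We claim that, for a fixed goal $g$ and a fixed ball of radius $\rho\le20R$, the admissible starts for which some middle piece meets the ball have volume at most $Cr\rho^{d-1}$. For $\rho>r$ this holds because they lie within $3\rho$ of the center.

For $\rho\le r$, take two such paths, with starts $s,s'$ and initial directions $u,u'$. Let their middle pieces meet the ball at $z,z'$, and put $\Delta=z-z'$. The four points $z\pm ru$ and $z'\pm ru'$ lie in the convex safe set $X\cap D(s,5r)$. The function $f=L_A(\cdot,g)$ is 1-Lipschitz there, and decreases at unit rate along both paths. Hence
$$\begin{aligned}4r&=f(z-ru)-f(z'+ru')+f(z'-ru')-f(z+ru)\\&\le|\Delta-r(u+u')|+|\Delta+r(u+u')|\\&\le2\sqrt{|\Delta|^2+r^2(4-|u-u'|^2)}.\end{aligned}$$
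Thus $r|u-u'|\le|\Delta|\le2\rho$. So every such $s'$ lies within $6\rho$ of the segment $\{z-\tau u:r\le\tau\le2r\}$, which proves the claim.

The number $N$ of tasks with an admissible start and some middle piece meeting the ball is therefore binomial, with mean at most $Cnr\rho^{d-1}$. Put $M=nr^{3/2}\rho^{d-2}$. For $\rho\ge h'$ and $K$ large, $M\ge Kr^{d-1/2}\ge4(d+1)$. For small $r$, the Chernoff bound gives
$$\Pr(N\ge M)\le(C\rho/\sqrt r)^M\le\rho^{M/4}\le\rho^{d+1}.$$

For each dyadic $\rho\in[h',20R]$, apply this to the at most $C\rho^{-d}$ balls centered on a $\rho/2$-net of $X$. The total failure probability is at most $Cr$. Outside this event, each of these balls has $\nu$-measure at most
$$\frac Mn\cdot\frac{2\rho}r=2\sqrt r\,\rho^{d-1}.$$
Every ball in Lemma A.2(b) lies in one of them with at most four times its radius.

**Case (ii).** Put $\lambda=(\sqrt r/n)^{1/d}$, which is at most $r$ for large $K$. Let $I$ consist of those $i$ for which $|s_i-g_i|\ge r$ and no other start lies within $\lambda$ of $s_i$. The expected fraction excluded is at most $C(r^d+n\lambda^d)\le C\sqrt r$. Markov's inequality again gives the required size.

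Let $\nu_i$ be the law of the first point of $\xi_i$ at distance $U$ from $s_i$, where $U$ is uniform on $[0,\lambda]$. A ball of radius $\rho$ has $\nu_i$-measure at most $\min(1,2\rho/\lambda)$. Since the retained starts are $\lambda$-separated, it meets at most $C(1+\rho/\lambda)^d$ of the supports. For $h'\le\rho\le5R$, its $\nu$-measure is therefore at most
$$\frac Cn\Big(\frac\rho\lambda+\frac{\rho^d}{\lambda^d}\Big)\le C\rho^{d-1}\Big(\frac{(hr)^{2-d}}{n^{1-1/d}\,r^{1/(2d)}}+\sqrt r\Big).$$
By assumption, $n^{1-1/d}\ge K^{1-1/d}h^{2-d}$. So the first term in the last bracket is at most $\sqrt r$ when $K$ is large. ∎

*Proof of Theorem 2.* The task law is a mixture that gives weight $\beta|T|^2$ to the uniform law on $T\times T$. For large $K$, at least $\beta|T|^2n/2$ tasks come from this component, with probability at least $1-\varepsilon/2$. Discarding the others only enlarges the set of consistent hypotheses. We may thus assume uniform tasks, after adjusting $K$.

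Apply Lemma A.3 to the starts and, by symmetry, to the goals. Consider also the cubes of the lattice $r\mathbb Z^d$ that lie in $T$. For large $K$, with probability at least $1-r$, every ordered pair of these cubes contains at least $nr^{2d}/2$ tasks. Assume all these events hold. They depend only on the tasks.

Let $B$ be consistent, of resolution $h$, with $P(B)\le P(A)$. Call a demonstration *usable* if it has a clear point within $2r$ of each endpoint.

If $i\in I$ has no such point near its start, then $\nu_i$ is carried by points that are not clear. By Lemma A.2(b), this happens for at most $C\sqrt r\,n$ indices. The same holds for goals. So at most $Cr^{1/4}n$ demonstrations are unusable, and the pairs of cubes without a usable demonstration have total volume at most $Cr^{1/4}$.

Lemma A.2(b), applied to Lebesgue measure, shows that the points that are not clear have volume at most $Cr$. The cubes also exhaust $T$ in measure as $r\to0$. Consequently, outside a set of volume at most $\omega(r)$, every $(p,q)\in T\times T$ consists of clear points lying in a pair of cubes with a usable demonstration. Here $\omega(r)\to0$, and $\omega$ does not depend on $h$, $n$ or $B$.

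Take such $(p,q)$ and such a demonstration $\xi$, from $s$ to $g$, with clear points $p',q'$. Lemma A.2(a) joins $p$ to $p'$ and $q$ to $q'$ by paths of length at most $Cr$ that miss $\partial B$. Since $p',q'\notin B$, these paths avoid $B$.

Let $\xi'$ be the part of $\xi$ between $p'$ and $q'$. Consistency gives
$$\frac{\operatorname{len}(\xi)}{1+\delta}\le L_B(s,g)\le\operatorname{len}(\xi)-\operatorname{len}(\xi')+L_B(p,q)+Cr.$$
Also $\operatorname{len}(\xi')\ge L_A(p',q')\ge L_A(p,q)-Cr$. Taking $\delta_0=r$, we obtain
$$p,q\notin B\qquad\text{and}\qquad L_B(p,q)\ge L_A(p,q)-Cr\tag{6}$$
outside a subset of $T\times T$ of volume at most $\omega(r)$.

For all sufficiently small $r$, this property and $P(B)\le P(A)$ force $|A\triangle B|\le\varepsilon$. Otherwise, choose counterexamples $B_k$ at scales $r_k\to0$ with $\sum\omega(r_k)<\infty$. By (6) and Borel–Cantelli, almost every pair is regular for $(B_k)$, which contradicts Lemma A.1.

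Finally, fix $r$ this small, with the failure probability $Cr^{1/4}$ at most $\varepsilon/2$, and then choose $K$. ∎

*Proof of Corollary 1.* Distinct grid sets differ by volume at least $h^d$. Apply Theorem 2 with $\varepsilon=h^d/2$ to successive independent blocks of tasks. Almost surely some block succeeds. From then on, $A$ is the only consistent grid set with perimeter at most $P(A)$. ∎

### A.3 Failure below the thresholds

*Proof of Theorem 3.* Let $F$ be the union of the cells that lie in $S$ and meet a demonstration, and let $N$ be their number. The grid set $B=X\setminus F$ contains $A$ and avoids the demonstrations, so it is consistent. Hence
$$P(\hat A)\le P(B)\le2dNh^{d-1}.$$
Suppose $Nh^{d-1}$ is below a sufficiently small constant. Then (3) shows that $\hat A$ or its complement has volume at most $\frac12\min(|A|,|S|)$, and either alternative gives the stated error. It remains to bound $N$. A path of length $l$ meets at most $C(1+l/h)$ cells.

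(i) Optimal demonstrations have length at most $\Lambda\sqrt d$. Thus $Nh^{d-1}\le Cnh^{d-2}$, which suffices.

(ii) Let $J\ge0$ be least with $2^{Jd}\ge n$. For $0\le j\le J$, choose a maximal $2^{-j}$-separated set $Y_j\subset S$, so that $\#Y_j\le C2^{jd}$. Fix one shortest safe path, called a *link*, between each pair of points. Put $b=8\Lambda/\delta$.

For a task with $|s-g|<b2^{-J}$, use its link as the demonstration. Otherwise, let $j\ge0$ be least with $b2^{-j}\le|s-g|$. Follow links from $s$ to a nearest point of $Y_J$, from there to a nearest point of $Y_{J-1}$, and so on to $s'\in Y_j$. This has length at most $2\Lambda2^{-j}$.

Do the same from $g$ to obtain $g'\in Y_j$, and link $s'$ to $g'$. The resulting path from $s$ to $g$ has length at most
$$L_A(s,g)+8\Lambda2^{-j}\le(1+\delta)L_A(s,g),$$
so it is a demonstration. By minimality of $j$, or boundedness of $X$ when $j=0$, we have $|s'-g'|\le C_\delta2^{-j}$.

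Assign to level $j$ the links used within $Y_j$ and from $Y_{j+1}$ to $Y_j$. Assign to level $J$ the at most $2n$ links at task endpoints. By separation, level $j$ has at most $C_\delta2^{jd}$ distinct links, each of length at most $C_\delta2^{-j}$. Therefore
$$N\le C_\delta\sum_{j=0}^J2^{jd}\Big(1+\frac{2^{-j}}h\Big)\le C_\delta\Big(n+\frac{n^{1-1/d}}h\Big).$$
For $c_\delta\le1$ we have $n\le h^{-d}$, so the second term dominates. Thus $Nh^{d-1}\le C_\delta n^{1-1/d}h^{d-2}\le C_\delta c_\delta^{1-1/d}$, which is small enough for a suitable $c_\delta$. ∎

### A.4 Matching the prior to the cost

*Proof of Theorem 4.* Put $G=w^2|dx|^2$ and $\phi=\log(\psi/w^{d-1})$. Then $P_\psi(B)$ is the integral of $e^\phi$ over $\partial B$ with respect to $G$-area.

**(b) implies (a).** Here $P_\psi$ is a constant multiple of $G$-area. Geodesics in $X$ are minimizing, so they have bounded length. The Riemannian Crofton formula [19, Ch. 19] then states that the $G$-area of a piecewise smooth hypersurface is a fixed multiple of its number of intersections with a maximal geodesic, integrated against Liouville measure.

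Every safe point lies on a demonstration, so $B\subseteq A$. Each geodesic chord of $A$ is strictly cheaper than the demonstration between its endpoints, and so must meet $B$. Its closure therefore contains two points of $\partial B$.

Almost every geodesic is transverse to $\partial A$, and its closed chords are then disjoint. So it meets $\partial B$ at least as often as $\partial A$. Integrating gives (a).

**(a) implies (b).** Suppose $\phi$ is not constant. Choose an interior point $x_0$, a $G$-unit vector $v$ at $x_0$, and $\kappa>0$ with
$$d\phi(v)+(d-1)\kappa<0.$$
The tangent plane and second fundamental form of a hypersurface can be prescribed at a point. We can therefore choose a small smooth topological ball $A$ with $x_0\in\partial A$ and inward normal $v$, as follows. In normal coordinates $(y,\tau)$ along $\partial A$, with $\tau>0$ inside $A$, the metric is $d\tau^2+G_\tau$, and we require $\partial_\tau G_\tau=2\kappa G_0$ at $x_0$.

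At $x_0$, and hence on a neighborhood of it,
$$\partial_\tau G_\tau\text{ is positive definite},\qquad\partial_\tau\big(e^\phi\sqrt{\det G_\tau}\big)<0.\tag{7}$$

Take a nonzero smooth bump $\chi(y)\ge0$ supported in this neighborhood. For small $s>0$, obtain $B$ by removing the dent $\{0<\tau\le s\chi(y)\}$ from $A$.

Map the dent to $\partial A$ by $(y,\tau)\mapsto(y,0)$, and fix $S$ pointwise. By the first part of (7), this retraction of $X\setminus B$ onto $S$ increases the cost of no path. So $B$ is consistent with every demonstration.

The modified patch of the boundary contributes
$$\int e^{\phi(y,s\chi)}\sqrt{\det G_{s\chi}}\ \sqrt{1+s^2|d\chi|_{G_{s\chi}}^2}\ dy$$
to $P_\psi(B)$. By the second part of (7), its derivative at $s=0$ is negative. Thus $P_\psi(B)<P_\psi(A)$ for small $s$, and (a) fails. ∎
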